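# Distributed Algebraic Connectivity Maximization in Robotic Networks: A Short Feasibility Proof and a Correction of the Monotonicity Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simonetto, Keviczky and Babuška proposed to raise the algebraic connectivity of a robotic network by merging the solutions of local Semi-Definite Programs. Their main result has two parts: the scheme stays feasible, and the linearized algebraic connectivity never decreases. We give a short proof of the first part under the original hypotheses. These are a feasible start, merging weights that sum to at most one at each robot, and, for passing from one step to the next, exact linearization of the Laplacian. The proof does not use local optimality. The second part is false as stated, and we refute it with five identical robots on a line. We prove that it holds once one Linear Matrix Inequality is added to each local problem.

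## 1 Introduction

Mobile robots that coordinate through consensus protocols depend on their communication graph. Its algebraic connectivity $\lambda_2$ governs how quickly they agree [5], so it is natural to move them in a way that increases $\lambda_2$.

Kim and Mesbahi [3] did this centrally, with a sequence of Semi-Definite Programs (SDPs). De Gennaro and Jadbabaie [4] gave an iterative distributed method. Simonetto, Keviczky and Babuška [1], extending [2], introduced a non-iterative scheme in which each robot solves an SDP on its neighborhood and the proposals are merged once. Their main result consists of two claims.

- **Feasibility** [1, Theorems 2 and 5]. The local problems are feasible, the merged solution satisfies the centralized constraints, and this persists in time.
- **Monotonicity** [1, Theorem 4]. The linearized Laplacian is non-decreasing in the semidefinite order, and hence its $\lambda_2$ is non-decreasing.

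In [1], persistent feasibility is deduced from monotonicity, by way of two lemmas, three earlier theorems and an appendix. We know of no other proof. All statement numbers refer to the arXiv report; we have not examined the proofs in the journal version.

Our first contribution is a direct proof of the full feasibility claim, for the unmodified algorithm and under the hypotheses of [1] (Theorem 1). It rests on one observation: the merging step is a convex combination at every robot and on every link. Neither monotonicity nor optimality is needed.

Our second contribution concerns monotonicity. **We do not prove this claim as stated, because it is false.** With one-hop neighborhoods, $\lambda_2$ can strictly decrease even when the linearization is exact (Theorem 3). The original route to persistent feasibility therefore fails as well. We recover the claimed matrix inequality for an amended algorithm with one extra local constraint (Theorem 2).

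The algorithm and its parameters are those of [1]. So are the cancellation at bordering agents, which we reprove in Lemma 1(b), and the summation of local increments in Theorem 2. Preserving feasibility by convex combinations is standard in Jacobi-type methods [6], and the closest example is that of Doan, Keviczky, Necoara and Diehl [7]. There each agent optimizes the *global* cost, which is why averaging also improves that cost. The possible disagreement between subgraph and global spectral costs is addressed, for polynomial objectives, in [8].

Sections 2–4 state the model, the centralized problem and the algorithm. Section 5 proves the positive results and Section 6 gives the counterexample. Appendix A treats a variant that dispenses with exact linearization when the steps are bounded.

## 2 Problem Formulation

There are $N\ge2$ agents, with positions $x_i\in\mathbb R^3$ and velocities $v_i\in\mathbb R^3$. We fix a time step $k$ and omit it from the notation. The superscript $+$ refers to step $k+1$, and $\delta_i=x_i^+-x_i$.

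Let $d_{ij}=\|x_i-x_j\|$ and $w_{ij}=f_w(d_{ij}^2)$, where $f_w:[0,\infty)\to[0,1]$ is smooth with compact support. The pairs with $w_{ij}>0$ form the link set $\mathcal E$ of the communication graph $\mathcal G$. Each link is counted once, with a fixed orientation.

The Laplacian with real link weights $a_{ij}$ is the symmetric matrix $A$ defined by
$$z^\top Az=\sum_{(i,j)}a_{ij}(z_i-z_j)^2 .$$
We write $\lambda_2(A)$ for its least eigenvalue on $\mathbf 1^\perp$. Since $A\mathbf 1=0$,
$$\lambda_2(A)>0\iff z^\top Az>0\ \text{ for every non-constant } z. \tag{1}$$
For positive weights, this says that the graph is connected. The Laplacian with weights $w_{ij}$ is denoted by $L$.

As functions of the relative displacement $r=\delta_i-\delta_j$, the weight and the squared length of a link have the linearizations
$$W_{ij}(r)=w_{ij}+2f_w'(d_{ij}^2)(x_i-x_j)^\top r,\qquad D_{ij}(r)=d_{ij}^2+2(x_i-x_j)^\top r .$$
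The linearized Laplacian $\Delta L$ has weights $W_{ij}(\delta_i-\delta_j)$ on $\mathcal E$.

## 3 Centralized Problem

One optimization step covers two samples of the second-order dynamics of [1]. With input $\mathbf u_i=(u_i^0,u_i^1)$, it reads
$$\begin{aligned}\delta_i&=A_{1i}(I+A_{2i})v_i+b_iA_{1i}u_i^0,\\ v_i^+&=A_{2i}^2v_i+b_i(A_{2i}u_i^0+u_i^1).\end{aligned} \tag{2}$$
Here $A_{1i}$ is invertible and $b_i\neq0$. The input lies in $\mathcal U_i=\bar{\mathcal U}_i\times\bar{\mathcal U}_i$, where $\bar{\mathcal U}_i$ is a convex polytope containing $0$.

Let $\mathcal F_i$ be the set of velocities from which some admissible input gives $\delta_i=v_i^+=0$. Solving (2) for that input yields
$$\mathcal F_i=\{v:\ b_i^{-1}(-(I+A_{2i})v,\ A_{2i}v)\in\mathcal U_i\},$$
a convex set containing $0$. (We follow the defining property of $\mathcal F_i$ in [1]. The explicit formula printed there has a slip in its second block.)

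For the current velocity $v_i$, the admissible moves of agent $i$ form the convex set
$$\mathcal M_i=\{(\delta_i,v_i^+,\mathbf u_i):\ \text{(2) holds},\ v_i^+\in\mathcal F_i,\ \mathbf u_i\in\mathcal U_i\}.$$
The constraints of the centralized problem are:

- **(G1)** $\lambda_2(\Delta L)>0$;
- **(G2)** $D_{ij}(\delta_i-\delta_j)>\rho_1$ on every link, where $\rho_1>0$ is a prescribed squared separation;
- **(G3)** $(\delta_i,v_i^+,\mathbf u_i)\in\mathcal M_i$ for every agent.

In [1], the connectivity of an $n\times n$ Laplacian $A$ is expressed by $A+\mathbf 1\mathbf 1^\top\succ\gamma I$ with $\gamma>0$, and $\gamma$ is maximized. Such a $\gamma$ exists exactly when $\lambda_2(A)>0$, and its supremum is then $\min\{\lambda_2(A),n\}$. We eliminate $\gamma$ in this way throughout.

**Definition 1.** A state is *feasible* if $\mathcal G$ is connected, $d_{ij}^2>\rho_1$ on every link, and $v_i\in\mathcal F_i$ for every agent.

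To pass from one step to the next, [1, Section 6] identifies the linearized Laplacian with the true one. Among our positive results, only Theorem 1(c) uses this hypothesis.

**Assumption 1** (Exact linearization). The executed step satisfies $L^+=\Delta L$.

## 4 Distributed Solution

Agent $p$ works on an enlarged neighborhood $\mathcal J_p$, a ball of radius at least one around $p$ in $\mathcal G$. Its *bordering* agents are those outside a chosen concentric ball of smaller radius. For radius one, they are the neighbors of $p$. We use only three properties of this construction:

- $\mathcal J_p$ contains $p$ and its neighbors;
- $\mathcal J_p$ induces a connected subgraph;
- a member of $\mathcal J_p$ that has a neighbor outside $\mathcal J_p$ is bordering.

Each agent has a merging weight $\alpha_p>0$. For an agent $i$ and a link $(i,j)$, put
$$\bar\alpha_i=\sum_{p:\ i\in\mathcal J_p}\alpha_p,\qquad \bar\alpha_{ij}=\sum_{p:\ i,j\in\mathcal J_p}\alpha_p .$$
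As in [1], we require $\bar\alpha_i\le1$ throughout. Thus $0<\alpha_i\le\bar\alpha_{ij}\le1$. The local separation threshold $\hat\rho_{ij}$ of [1] is defined by
$$(1-\bar\alpha_{ij})d_{ij}^2+\bar\alpha_{ij}\hat\rho_{ij}=\rho_1. \tag{3}$$

Agent $p$ proposes a triple $(\hat\delta_{pi},\hat v_{pi},\hat{\mathbf u}_{pi})$ for each $i\in\mathcal J_p$. On the subgraph induced by $\mathcal J_p$, let $L_p$ be the Laplacian with weights $w_{ij}$, and let $\hat L_p$ be the one with weights $W_{ij}(\hat\delta_{pi}-\hat\delta_{pj})$. The local problem $\Delta\mathbf P_p$ maximizes $\min\{\lambda_2(\hat L_p),|\mathcal J_p|\}$ subject to:

- **(L1)** $\lambda_2(\hat L_p)>0$;
- **(L2)** $D_{ij}(\hat\delta_{pi}-\hat\delta_{pj})>\hat\rho_{ij}$ on every link inside $\mathcal J_p$;
- **(L3)** each triple obeys (2) with $(A_{1i},b_i)$ replaced by $(\bar\alpha_i^{-1}A_{1i},\bar\alpha_ib_i)$, and has $\hat v_{pi}\in\mathcal F_i$ and $\hat{\mathbf u}_{pi}\in\bar\alpha_i^{-1}\mathcal U_i$;
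- **(L4)** $\hat\delta_{pi}=\hat v_{pi}=0$ for every bordering agent $i$.

Multiplying the modified position equation by $\bar\alpha_i$ shows that (L3) says exactly
$$(\bar\alpha_i\hat\delta_{pi},\ \hat v_{pi},\ \bar\alpha_i\hat{\mathbf u}_{pi})\in\mathcal M_i. \tag{4}$$

**Algorithm 1** (from [1]). Every agent $p$ solves $\Delta\mathbf P_p$ and sends its proposals to the members of $\mathcal J_p$. Agent $i$ then applies the input $\mathbf u_i$ of the merged triple
$$(\delta_i,v_i^+,\mathbf u_i)=\sum_{p:\ i\in\mathcal J_p}\alpha_p\,(\hat\delta_{pi},\ \bar\alpha_i^{-1}\hat v_{pi},\ \hat{\mathbf u}_{pi}). \tag{5}$$

The sum of all the $\alpha_p$ may be much larger than one, so (5) need not be an average of network configurations. It is an average, however, when we look at one agent or one link.

**Lemma 1.** *Let the proposals satisfy (L4).*

*(a) The merged triple of agent $i$ is a convex combination of the triples in (4).*

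*(b) For every link $(i,j)$ and every affine function $g:\mathbb R^3\to\mathbb R$,*
$$g(\delta_i-\delta_j)=(1-\bar\alpha_{ij})\,g(0)+\sum_{p:\ i,j\in\mathcal J_p}\alpha_p\,g(\hat\delta_{pi}-\hat\delta_{pj}). \tag{6}$$
*For concave $g$, the same holds with $\ge$.*

*Proof.* For (a), take the coefficients $\alpha_p/\bar\alpha_i$.

For (b), if $\mathcal J_p$ contains only one end of the link, then that end is bordering and its proposed displacement is zero. Hence (5) gives
$$\delta_i-\delta_j=(1-\bar\alpha_{ij})\cdot0+\sum_{p:\ i,j\in\mathcal J_p}\alpha_p(\hat\delta_{pi}-\hat\delta_{pj}).$$
This is a convex combination, and we apply $g$ to it. $\square$

## 5 Properties of the Distributed Solution

### 5.1 Persistent Feasibility

The following theorem contains Theorems 2 and 5 of [1]. It holds for all feasible proposals, so it does not matter whether the local optima are attained.

**Theorem 1** (Feasibility). *Let the current state be feasible, and let $\bar\alpha_i\le1$ for all $i$.*

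*(a) Every local problem has a feasible point.*

*(b) For any feasible points of the local problems, the merged solution (5) satisfies (G1)–(G3).*

*(c) Under Assumption 1, the next state is feasible. Hence, if Assumption 1 holds at every step, Algorithm 1 remains feasible for all time, even if the neighborhood sizes change between steps.*

*Proof.* (a) Let every agent stop. Since $v_i\in\mathcal F_i$, the set $\mathcal M_i$ contains a triple $(0,0,\mathbf u)$. The proposal $(0,0,\mathbf u/\bar\alpha_i)$ then satisfies (4) and (L4). It gives $\hat L_p=L_p$, the Laplacian of a connected graph, so (L1) holds. By (3), $d_{ij}^2-\hat\rho_{ij}=(d_{ij}^2-\rho_1)/\bar\alpha_{ij}>0$, which is (L2).

(b) Constraint (G3) follows from Lemma 1(a), because $\mathcal M_i$ is convex.

Taking $g=D_{ij}$ in (6) and using (L2) and (3) gives (G2):
$$D_{ij}(\delta_i-\delta_j)>(1-\bar\alpha_{ij})d_{ij}^2+\bar\alpha_{ij}\hat\rho_{ij}=\rho_1 .$$

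Taking $g=W_{ij}$ in (6) gives, link by link,
$$\Delta L=R+\sum_p\alpha_p\hat L_p . \tag{7}$$
Here $R$ is the Laplacian with weights $(1-\bar\alpha_{ij})w_{ij}\ge0$, and the local matrices are padded with zeros. Thus $R\succeq0$, and every $\hat L_p\succeq0$ by (L1). Let $z$ be non-constant. As $\mathcal G$ is connected, $z_i\ne z_j$ on some link $(i,j)$. Both ends lie in $\mathcal J_i$, so $z^\top\hat L_iz>0$ by (L1) and (1). Therefore $z^\top\Delta Lz>0$, which is (G1).

(c) By (G3), $v_i^+\in\mathcal F_i$. Since $L^+=\Delta L$, the new graph is connected by (G1), and its links belong to $\mathcal E$. On each of them, (G2) gives
$$(d_{ij}^+)^2=D_{ij}(\delta_i-\delta_j)+\|\delta_i-\delta_j\|^2>\rho_1. \tag{8}$$
Definition 1 does not involve the neighborhoods, so the last assertion follows by induction. $\square$

### 5.2 Monotonicity with an Additional Constraint

The proof of [1, Theorem 3] ends by inferring from local optimality that

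- **(L5)** $\hat L_p\succeq L_p$.

Optimality only compares one eigenvalue of the two matrices, and Section 6 shows that the inference fails. However, (L5) is a Linear Matrix Inequality in the variables of agent $p$, so it can be imposed without further communication.

**Theorem 2** (Monotonicity of the amended algorithm). *Under the hypotheses of Theorem 1, add (L5) to every local problem. Then Theorem 1 remains valid, and any feasible proposals give*
$$\Delta L\succeq L,\qquad\text{and hence}\qquad\lambda_2(\Delta L)\ge\lambda_2(L).$$

*Proof.* The stopping proposal satisfies (L5) with equality, so the proof of Theorem 1 is unchanged. When all agents stop, (7) reads $L=R+\sum_p\alpha_pL_p$. Subtracting this from (7) gives
$$\Delta L-L=\sum_p\alpha_p(\hat L_p-L_p)\succeq0.\qquad\square$$

**Remark 1.** No weaker condition on the proposal of agent $p$ guarantees $\Delta L\succeq L$ for all feasible proposals of the others. Indeed, they may all propose to stop, and then $\Delta L-L=\alpha_p(\hat L_p-L_p)$. Constraint (L5) does restrict the motion, and we do not claim that the amended scheme attains the centralized optimum.

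**Remark 2.** If every $\mathcal J_p$ is the whole network, the scalar inequality needs no amendment. In that case $R=(1-\sum_p\alpha_p)L$, so (7) is a convex combination. Since $\lambda_2$ is concave, $\lambda_2(\Delta L)\ge\lambda_2(L)$ whenever $\lambda_2(\hat L_p)\ge\lambda_2(L)$ for all $p$.

## 6 Numerical Counterexample

With one-hop neighborhoods, an interior agent of a path tries to equalize its two links. The best weights for the whole path, at a given total, are larger near the middle [9]. The example exploits this conflict, and all of its arithmetic is exact.

**Theorem 3** (Failure of monotonicity). *There is a feasible state of five identical double integrators, with one-hop neighborhoods and $\alpha_p=1/3$, for which the local problems of Algorithm 1 attain their optima and every choice of optimal proposals gives*
$$\lambda_2(L^+)\le\lambda_2(\Delta L)<\lambda_2(L).$$
*For one such choice, $L^+=\Delta L$.*

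*Proof.* Choose a smooth non-increasing $f_w$ with
$$f_w(d^2)=\begin{cases}1,&d\le100,\\ (300-d)/200,&150\le d\le250,\\ 0,&d\ge300.\end{cases}$$
Let $\rho_1=100^2$, $A_{1i}=A_{2i}=I$, $b_i=1$ and $\bar{\mathcal U}_i=[-\tfrac12,\tfrac12]^3$. Place the agents at rest on the first coordinate axis, at
$$-391,\quad-195,\quad0,\quad195,\quad391 .$$
This state is feasible. Its graph is a path with weights $(104,105,105,104)/200$, and $(\bar\alpha_1,\dots,\bar\alpha_5)=(\tfrac23,1,1,1,\tfrac23)$.

*Step 1: the local optima.* By (L4), agent $p$ moves only itself. From rest, (2) gives $\delta_p=u_p^0$, and the choice $u_p^1=-u_p^0$ gives $v_p^+=0\in\mathcal F_p$. So (4) permits exactly the displacements $\hat\delta_{pp}\in\bar\alpha_p^{-1}[-\tfrac12,\tfrac12]^3$.

Only the axial component of a displacement affects the linearized weights. Shortening a link axially by $t$ raises its weight by $t/200$. All permitted displacements keep these weights positive, so (L1) holds. Constraint (L2) holds too, because
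$$D_{ij}\ge195^2-2\cdot196\cdot\tfrac34>\rho_1\ge\hat\rho_{ij}.$$

A single link of weight $a$ has $\lambda_2=2a$. A path with two weights $a,b>0$ has
$$\lambda_2=a+b-\sqrt{(a+b)^2-3ab},$$
which, for fixed $a+b$, is largest exactly when $a=b$. Here all these values are below $2$, so each local objective equals $\lambda_2(\hat L_p)$. The optimal axial displacements are therefore unique:

| Agents | Optimal proposal | Merged displacement |
|---|---|---|
| 1 and 5 | $3/4$ inward | $1/4$ inward |
| 2 and 4 | $1/2$ outward | $1/6$ outward |
| 3 | $0$ | $0$ |

In units of $1/200$, each outer link gains $\tfrac14+\tfrac16=\tfrac5{12}$ and each inner link loses $\tfrac16$.

*Step 2: the global effect.* Splitting into antisymmetric and symmetric vectors shows that the Laplacian of a path with weights $(a,b,b,a)$ has characteristic polynomial
$$s\,\big(s^2-(2a+b)s+ab\big)\big(s^2-(2a+3b)s+5ab\big).$$
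For $(a,b)=(104,105)$, this is
$$s(s-40)(s-273)(s^2-523s+54600).$$
The last factor is positive for $s\le100$. Hence $\lambda_2(L)=40/200=1/5$, with eigenvector
$$z=(13,8,0,-8,-13)^\top,\qquad\|z\|^2=466 .$$
By Step 1,
$$z^\top(\Delta L-L)z=\frac{2}{200}\Big(\frac5{12}\cdot5^2-\frac16\cdot8^2\Big)=-\frac1{400}.$$
Since $z\perp\mathbf 1$, we conclude that
$$\lambda_2(\Delta L)\le\frac15-\frac1{400\cdot466}<\lambda_2(L).$$

*Step 3: the true Laplacian.* Each coordinate of a merged displacement is at most $1/4$ in absolute value. The link set is therefore unchanged, and all link lengths stay in $[150,250]$, where the weight is affine in the length. If the transverse displacements are zero, which is an optimal choice, then $L^+=\Delta L$. Transverse displacements can only lengthen links, so $L^+\preceq\Delta L$ in every case. $\square$

This contradicts [1, Theorem 4] in both its matrix and its scalar form. It also contradicts [1, Theorem 3]. On a path, the differences of $z$ across links are independent, so (L5) holds exactly when no weight decreases. The proposal of agent 2 decreases one.

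In the amended algorithm, agents 2, 3 and 4 accordingly keep their axial positions, and the end agents move inward by $1/4$. Then $a$ increases while $b$ stays fixed, so $200\,\lambda_2(\Delta L)=\tfrac12\big(2a+b-\sqrt{4a^2+b^2}\big)$ rises strictly above $40$.

## 7 Conclusions

Under the hypotheses of [1], the feasibility of the distributed scheme follows from averaging at each agent and on each link. In particular, identity (7) turns local connectivity into global connectivity without any appeal to optimality. Monotonicity is a separate matter: it fails for the original algorithm, and it holds for the linearized Laplacian once (L5) is imposed. We leave open whether a less restrictive local constraint can guarantee monotonicity of $\lambda_2$ alone.

## References

[1] A. Simonetto, T. Keviczky, R. Babuška. Constrained distributed algebraic connectivity maximization in robotic networks. Technical report, arXiv:1206.3460, 2012. Journal version: *Automatica* 49(5):1348–1357, 2013.

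[2] A. Simonetto, T. Keviczky, R. Babuška. On distributed maximization of algebraic connectivity in robotic networks. *Proc. American Control Conference*, 2180–2185, 2011.

[3] Y. Kim, M. Mesbahi. On maximizing the second smallest eigenvalue of a state-dependent graph Laplacian. *IEEE Trans. Automatic Control* 51(1), 2006.

[4] M. C. De Gennaro, A. Jadbabaie. Decentralized control of connectivity for multi-agent systems. *Proc. IEEE Conference on Decision and Control*, 2006.

[5] R. Olfati-Saber, R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automatic Control* 49(9), 2004.

[6] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Athena Scientific, 1997.

[7] D. Doan, T. Keviczky, I. Necoara, M. Diehl. A Jacobi algorithm for distributed model predictive control of dynamically coupled systems. arXiv:0809.3647, 2008.

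[8] J. Liu, N. Kozachuk, S. Bhattacharya. Distributed optimization of bivariate polynomial graph spectral functions via subgraph optimization. arXiv:2511.11517, 2025.

[9] M. Fiedler. Absolute algebraic connectivity of trees. *Linear and Multilinear Algebra* 26, 1990.

[10] B. R. Marks, G. P. Wright. A general inner approximation algorithm for nonconvex mathematical programs. *Operations Research* 26(4), 1978.

## Appendix A: A Variant without Exact Linearization

Assumption 1 is an idealization. It can be avoided by the standard device of inner approximation [10]. Let $K$ bound the operator norm of the Hessian of $y\mapsto f_w(\|y\|^2)$. Such a bound exists because this function is smooth with compact support. Define the concave functions
$$\widetilde W_{ij}(r)=W_{ij}(r)-\tfrac K2\|r\|^2 .$$

**Proposition 1.** *Suppose that $f_w>0$ on $[0,\rho_2)$ for some $\rho_2>\rho_1$. Suppose also that (2) gives $2\|\delta_i\|<\sqrt{\rho_2}-\sqrt{\rho_1}$ whenever $v_i\in\mathcal F_i$ and $\mathbf u_i\in\mathcal U_i$. Let $\bar\alpha_i\le1$, and define $\hat L_p$ with $\widetilde W_{ij}$ in place of $W_{ij}$.*

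*Then, from a feasible initial state and for any feasible proposals, all local problems and all states remain feasible. If (L5) is also imposed, the true Laplacian satisfies $L^+\succeq L$ at every step.*

*Proof.* Since $\widetilde W_{ij}(0)=w_{ij}$, the stopping proposal is still feasible. The proofs of (G2) and (G3) are unchanged.

Taylor's theorem gives $w_{ij}^+\ge\widetilde W_{ij}(\delta_i-\delta_j)$ on $\mathcal E$, and $w_{ij}^+\ge0$ for all other pairs. The concave case of Lemma 1(b) therefore yields
$$L^+\succeq R+\sum_p\alpha_p\hat L_p .$$
As in Theorem 1, the quadratic form on the right is positive on non-constant vectors, so the new graph is connected. As in Theorem 2, the right side dominates $L$ under (L5).

Pairs in $\mathcal E$ stay separated by (8). Any other pair starts at distance at least $\sqrt{\rho_2}$, and by the step bound it ends at distance greater than $\sqrt{\rho_1}$. The next state is thus feasible, and induction completes the proof. $\square$
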